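# A subexponential approximation for smallest strategies in reachability games with fixed action sets, and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

Winning strategies serve as certificates in verification and synthesis, and the fewer positions they visit, the more useful they are. For games with fixed action sets, Ehlers showed that a smallest strategy, of size $n$, is NP-hard to approximate within any constant, while exhaustive search guarantees a size exponential in $n$. We close this gap for reachability games, assuming the randomised exponential time hypothesis for the lower bound. For fixed action sets and every $c>1$, a deterministic polynomial-time algorithm finds a winning strategy of size at most $n\cdot c^{\sqrt n}$. Under the hypothesis, no polynomial-time algorithm achieves $2^{o(\sqrt n)}$, even on acyclic arenas with two actions per player. In terms of the number $N$ of positions, there is a threshold at $\log^2N$. If a strategy of size $O(\log^2N)$ exists, then for every $\epsilon>0$, one of size $O(N^\epsilon)$ can be found in polynomial time. For any faster-growing bound, the hypothesis rules out even size $N^{1-\epsilon}$.

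## 1 Introduction

Many questions about reactive systems are answered by solving a game on a finite graph. A winning strategy then explains the answer. When a safety specification is unrealisable, for instance, the explanation is a strategy with which the environment forces an error after finitely many steps. An engineer who wants to repair the specification has to inspect this strategy, so it should be small. For an *arena-based* strategy, which may consult the current position, the natural measure of size is the number of positions that can occur when it is followed.

Ehlers [6] studied how well a smallest strategy can be approximated. As arenas tend to be far larger than the certificates hidden in them, he expressed the quality of an algorithm as a function of the optimum $n$ alone. He proved that no constant factor is achievable unless P = NP, and he gave a scheme that achieves $c^n$ for every $c>1$ if the action sets are fixed. The scheme tries all strategies whose size is logarithmic in that of the arena, and returns an arbitrary winning strategy if none of them wins. Ehlers and Moldovan [7] later pointed out how weak the known lower bound is. The underlying question is whether an efficient algorithm can make any use of a small strategy that is too large to be found by exhaustive search.

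We answer this question for *reachability games*, in which the player has to win after finitely many steps. The counter-strategies described above belong to this class. So do solution graphs of AND/OR graphs and derivations from Horn clauses. The difficulty in all three cases is sharing: a strategy is small if its branches merge, and it is hard to foresee where distant branches can be made to meet.

It turns out that exhaustive search can be beaten by a wide margin. In time exponential in a parameter $\ell$ and polynomial in the arena, we can coordinate the branches of a strategy well enough to lose only a factor of two for every $\ell$ of its positions. Balancing $2^\ell$ against $2^{n/\ell}$ gives a guarantee that is exponential in $\sqrt n$. We also show that, under a standard assumption, these repeated doublings cannot be avoided.

### 1.1 Scope of this paper

All algorithms in this paper are deterministic and assume fixed action sets. The lower bounds assume that finding $k$-cliques requires randomised polynomial time of a degree that is unbounded in $k$. This follows from the randomised exponential time hypothesis.

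For reachability games, the upper and lower bounds match. Both also apply beyond this class, although we do not claim that they match there. The lower bounds use acyclic arenas and thus hold for every winning condition. The algorithm extends to strategies with small strongly connected components and to Büchi games with few accepting positions.

Section 2 fixes the terminology and Section 3 summarises the results. We prove the lower bounds in Section 4 and give the algorithms in Section 5.

### 1.2 Related work

Besides [6, 7], small strategies in safety games are studied by Geeraerts et al. [10]. The NP-hardness of finding smallest solution graphs in AND/OR graphs goes back to Sahni [19]. Alekhnovich et al. [1], with the results of Dinur and Safra [4], show that the length of a shortest Horn resolution refutation is NP-hard to approximate within a factor of $2^{\log^{1-o(1)}N}$. Such a factor does not exclude a guarantee that is polynomial in the optimum.

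For the related problem of satisfying a monotone circuit with few true inputs, Marx [18] conditionally excludes every guarantee that depends on the optimum alone. See [11] for recent lower bounds and [3] for algorithms. In that problem the gates are free, whereas a strategy pays for every position that it visits.

Our proofs use several known ideas. Knuth's algorithm [17] finds a best strategy if sharing is ignored. Dynamic programs that advance and split sets of vertices are used for Steiner problems [5, 8] and, in a similar form, in planning [13]. Advancing tokens in topological order is the idea of Fortune et al. [9]. To run in polynomial time, these methods bound the number of vertices in a set by a constant. We instead bound the size of a tree that contains them.

In the lower bound, replacing the vertices of a clique by short fingerprints is inspired by the communication protocols of Karthik et al. [16] and the hashing in [18]. Forcing long lists of answers is the theme of [12]. The expansion property in Lemma 5 and its proof are standard, see for example [20], and so is amplifying a gap by self-composition [15].

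## 2 Preliminaries

We use the game model of [6]. Logarithms are to base two.

### 2.1 Games

An arena $(V_0,V_1,A_0,A_1,E_0,E_1,v_0)$ has finite sets of positions $V_0,V_1$ and non-empty finite sets of actions $A_0,A_1$ for players 0 and 1. The moves are given by partial functions $E_0:V_0\times A_0\rightharpoonup V_1$ and $E_1:V_1\times A_1\rightharpoonup V_0$, and plays start in $v_0\in V_0$. We write $N=|V_0|$ and assume $N\ge2$. An action $a$ is *available* at $v\in V_0$ if $E_0(v,a)$ is defined. In this case, $\mathrm{succ}(v,a)\subseteq V_0$ is the set of positions to which player 1 can move from $E_0(v,a)$.

A player who cannot move loses. The winner of an infinite play is determined by the set of positions of $V_0$ that it visits infinitely often, and we assume that it can be computed from this set in polynomial time. This covers the safety, Büchi, co-Büchi, generalised Büchi, parity, Rabin, Streett and Muller conditions. In a Büchi game with accepting set $\mathcal F\subseteq V_0$, player 0 wins the infinite plays that visit $\mathcal F$ infinitely often.

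In a *reachability game*, player 0 loses all infinite plays. It is thus a Büchi game with $\mathcal F=\emptyset$, and its targets are the positions at which player 1 cannot move. A game is *acyclic* if its arena has no cycle. An acyclic game can be regarded as a game of any of the types above.

### 2.2 Strategy types

A strategy of player 0 *visits* a position if the position occurs in some play that follows the strategy. The size of a positional strategy is the number of positions of $V_0$ that it visits. For a finite-memory strategy, pairs of such a position and a memory state are counted. We write $\mathrm{opt}(\mathcal G)$ for the least size of a winning strategy of either type in the game $\mathcal G$.

In Rabin games and their special cases, which include parity and reachability games, this minimum is attained by a positional strategy [6, Theorem 1]. In parity games with a constant number of colours, some winning positional strategy can be computed in polynomial time whenever one exists, see [6, Section 6].

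A *choice function* is a partial function $f:V_0\rightharpoonup A_0$ that selects available actions. We put $|f|=|\mathrm{dom} f|$ and $\mathrm{succ}(f)=\bigcup_{v\in\mathrm{dom} f}\mathrm{succ}(v,f(v))$. The *graph* of $f$ has vertex set $\mathrm{dom} f$ and an edge from $v$ to $w$ if $w\in\mathrm{succ}(v,f(v))$. Its strongly connected components are the *components* of $f$. We call $f$

- *closed* if $\mathrm{succ}(f)\subseteq\mathrm{dom} f$, and
- *sound* if all infinite paths in its graph satisfy the winning condition.

A closed and sound $f$ with $v_0\in\mathrm{dom} f$ is a winning positional strategy of size at most $|f|$. Conversely, a winning positional strategy, restricted to the positions that it visits, is closed and sound, and we identify it with this restriction. In a reachability game, its graph is acyclic, so every component is a single position.

### 2.3 A note on other formulations

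After exchanging the players and adding one initial position, the winning strategies of player 1 in a safety game become those of player 0 in a reachability game.

We may also read each position $v\in V_0$ as an atom and each available action $a$ as a Horn clause that derives $v$ from $\mathrm{succ}(v,a)$. For a reachability game, $\mathrm{opt}(\mathcal G)$ is then the length of a shortest derivation of $v_0$ in which derived atoms may be reused. Fixing the action sets means bounding the number of clauses per head and the number of atoms per body.

### 2.4 Approximation quality and the complexity assumption

Let $g$ be non-decreasing with $g(n)\ge n$. An algorithm *approximates the smallest strategy within $g$* if it returns a winning strategy of size at most $g(\mathrm{opt}(\mathcal G))$ whenever player 0 wins $\mathcal G$. Our lower bounds already hold for the weaker decision version, in which a number $m$ is given and $\mathrm{opt}(\mathcal G)\le m$ has to be distinguished from $\mathrm{opt}(\mathcal G)>g(m)$. Randomised algorithms may err with probability $1/3$.

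**Hypothesis 1.** *For every $c$, there is a $k$ such that no randomised algorithm decides in time $O(h^c)$ whether a graph with $h$ vertices has a $k$-clique.*

The randomised exponential time hypothesis states that for some $\delta>0$, no randomised algorithm solves 3-SAT on $m$ variables in time $O(2^{\delta m})$. It implies Hypothesis 1 by a standard argument, cf. [2]. Splitting an $m$-vertex graph into $k$ parts and listing the colourings of each part reduces its 3-colourability to a $k$-clique instance with at most $k\cdot3^{\lceil m/k\rceil}$ vertices. If Hypothesis 1 fails, 3-colourability is therefore decidable in randomised time $O(2^{\delta m})$ for every $\delta>0$, and by [14] so is 3-SAT.

An assumption stronger than P $\ne$ NP is to be expected. If $g$ grows faster than every polynomial, exhaustive search approximates the smallest strategy in a reachability game with fixed action sets within $g$ in time $2^{O(N^\delta)}|\mathcal G|^{O(1)}$ for every $\delta>0$. NP-hardness would thus give subexponential algorithms for all of NP.

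## 3 An overview of the results

### 3.1 Summary of the results in [6]

The following two facts are our starting point.

**Theorem 2** ([6], Theorem 11). *In safety and Muller games, $\mathrm{opt}(\mathcal G)$ is NP-hard to approximate within any constant factor.*

**Theorem 3** ([6], Corollary 14). *In parity games with fixed action sets and a constant number of colours, $\mathrm{opt}(\mathcal G)$ can be approximated within any exponential function in polynomial time.*

The only cycle in the games used for Theorem 2 is a final loop, so that theorem also holds for reachability games.

### 3.2 New results in this paper

Our main result is the following pair of bounds for reachability games with fixed action sets.

- **Corollary 16:** For every $c>1$, the smallest strategy can be approximated within $n\cdot c^{\sqrt n}$ in polynomial time.
- **Corollary 10:** Under Hypothesis 1, it cannot be approximated within any function in $2^{o(\sqrt n)}$ in polynomial time, even in acyclic games with two actions per player.

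Both follow from finer statements that relate the optimum to the size of the arena. These are listed in Table 1.

Table 1: What polynomial-time algorithms achieve in reachability games with fixed action sets. The constants $C,\delta>0$ and $0<\epsilon<1$ are arbitrary, and the degree of the running time depends on them. The functions $\tau$ and $\psi$ tend to infinity, and $\tau(N)\le\log N$ is efficiently computable. The last column assumes Hypothesis 1 and at least two actions per player.

| Bound on $\mathrm{opt}(\mathcal G)$ | Achievable | Not achievable |
|---|---|---|
| $C\log N$ | exact optimum (exhaustive search) | |
| $\tau(N)\log N$ | factor $2^{\delta\tau(N)}$ (Corollary 17) | factor $2^{o(\tau(N))}$ (Theorem 9) |
| $C\log^2N$ | size $O(N^\epsilon)$ (Corollary 17) | size $N^{o(1)}$ (Theorem 9) |
| $\psi(N)\log^2N$ | size $N$ (trivial) | size below $N^{1-\epsilon}$ (Theorem 11) |

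For fixed action sets and every $c>1$, we also obtain polynomial-time algorithms for strategies with cycles.

- **Corollary 16:** If a parity game with a constant number of colours has a winning positional strategy of size $n$ whose components have at most $s$ positions, we find one of size at most $n\cdot c^{\max(\sqrt n,s)}$.
- **Corollary 18:** In a Büchi game with accepting set $\mathcal F$ and optimum $n$, we find a winning strategy of size at most $(|\mathcal F|+1)\cdot n\cdot c^{\sqrt n}$.

## 4 Arena-based strategies in acyclic games

We reduce from the $k$-clique problem. A position cannot store all $k$ vertices of a clique, as the degree of the reduction would then depend on $k$. It stores a short fingerprint of each of them instead. In every round, player 0 has to reveal two adjacent vertices that fit two of the fingerprints, and player 1 then takes a new fingerprint of one of the two.

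If there is a clique, player 0 always reveals its vertices, and only a constant number of fingerprint tuples occur in each round. If there is none, she has to explain some fingerprint of every tuple in two different ways. Most fingerprints of a small set of vertices have only one explanation in that set, and this forces the number of tuples to double from round to round.

### 4.1 Fingerprints

Fix $k\ge2$ and a rational number $0<\eta<1$. Constants hidden in the $O$-notation of this section may depend on both. Let $J$ be a graph without loops on the vertex set $X=\{0,1\}^b$, where $k$ divides $b$, and let $h=2^b$. Any graph can be brought into this form by adding isolated vertices, which increases their number by at most a constant factor. Put

$$M=2^{b/k},\qquad K=M^{1-\eta},\qquad D=\lceil(k+1)(2k+1)/\eta\rceil .$$

The elements of $P=\{1,\dots,D\}\times\{1,\dots,M\}$ are called *fingerprints*.

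**Definition 4** (Good family). *Let $\varphi_1,\dots,\varphi_D:X\to\{1,\dots,M\}$. A vertex $x$ matches the $D$ fingerprints $(d,\varphi_d(x))$. For $L\subseteq X$, let $\Gamma(L)$ be the set of fingerprints matched by some vertex of $L$. The family is good if $|\Gamma(L)|\ge\frac{2k}{2k+1}D|L|$ whenever $|L|\le K$.*

**Lemma 5.** *Independent uniformly random functions form a good family with a probability that tends to $1$ as $h\to\infty$. For a good family and $L\subseteq X$, the following hold:*

1. *If $|L|\le K$, then at most $|\Gamma(L)|/(2k)$ fingerprints are matched by more than one vertex of $L$.*
2. *If $|L|>K$, then $|\Gamma(L)|\ge K$.*

*Proof.* Fix a set $L$ of size $s$ with $1\le s\le K$, and reveal the $Ds$ values $\varphi_d(x)$ for $x\in L$ one by one. Call a value a repetition if it equals an earlier value of the same function. Whatever has been revealed before, this has probability at most $s/M\le M^{-\eta}$. The set $L$ violates Definition 4 only if there are more than $Ds/(2k+1)$ repetitions. By a union bound over their places, the probability of this event is at most

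$$2^{Ds}M^{-\eta Ds/(2k+1)}\le2^{Ds}M^{-(k+1)s}.$$

There are at most $h^s=M^{ks}$ sets of size $s$. The family therefore fails to be good with probability at most $\sum_{s\ge1}(2^D/M)^s$, which tends to $0$.

In the first claim, the number of fingerprints in question is at most $D|L|-|\Gamma(L)|\le|\Gamma(L)|/(2k)$. For the second claim, apply Definition 4 to a subset of $L$ of size $\lfloor K\rfloor\ge K/2$ and use $D\ge15$. □

### 4.2 The clique game

We describe our games as acyclic graphs in which every *node* belongs to one of the players and has at most two successors. A player loses at a node of her own that has no successor.

Such a graph is turned into an arena with two actions per player by taking the nodes as $V_0$. At a node of player 0, there is one action per successor, which leads to a new position of player 1 with only that successor. At a node of player 1, there is a single action, which leads to a new position of player 1 with the successors of the node. Thus $N$ is the number of nodes, and a positional strategy has as its size the number of nodes that it visits.

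When we say that a player chooses among $m$ options, we mean a binary tree of depth $\lceil\log m\rceil$ with fewer than $m$ inner nodes, all of which belong to that player. These nodes are not shared with any other choice.

**Definition 6** (Clique game). *A record is a tuple $p=(p_1,\dots,p_k)\in P^k$. For $T\ge1$, the game $\mathcal G_T$ has a node $(t,p)$ of player 1 for every round $1\le t\le T$ and every record $p$. For every fingerprint, it also has an exit, which is a node of player 1 without successors.*

*At the start, player 0 chooses a record $p$, and the play moves to $(1,p)$. From $(t,p)$, it continues as follows:*

1. *Player 1 either chooses an index $i$ and moves to the exit for $p_i$, or chooses two indices $i<j$.*
2. *In the latter case, player 0 chooses a pair of answers $(x_i,x_j)\in X^2$. She loses unless $x_i$ matches $p_i$, $x_j$ matches $p_j$, and the two vertices are adjacent in $J$.*
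3. *If she has not lost and $t=T$, she wins. If she has not lost and $t<T$, player 1 chooses $e\in\{i,j\}$ and $d\in\{1,\dots,D\}$. The play moves to $(t+1,p')$, where $p'$ is $p$ with its $e$-th entry replaced by $(d,\varphi_d(x_e))$.*

There are $|P|^k=D^kh$ records, so $\mathcal G_T$ is an acyclic game with $O(Th^3)$ nodes. It can be constructed in time polynomial in this number. The exits are only needed for Theorem 11.

**Lemma 7.** *If $J$ has a $k$-clique, then for every family of functions, player 0 has a winning positional strategy in $\mathcal G_T$ that visits $O(Tb)$ nodes and at most $kD$ exits.*

*Proof.* Let $x_1,\dots,x_k$ be a clique. Player 0 starts with a record in which each $p_i$ is matched by $x_i$, and she always answers the indices $i<j$ with $(x_i,x_j)$. Step 3 preserves the property that $x_i$ matches $p_i$ for all $i$, so she wins. At most $D^k$ records and $kD$ fingerprints occur. The initial choice takes $O(b)$ nodes, and every visited node $(t,p)$ accounts for $O(b)$ further nodes. □

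**Lemma 8.** *Assume that $J$ has no $k$-clique and that the family is good. Then every winning strategy of player 0 in $\mathcal G_T$, with or without memory, visits at least $2b\cdot\min(K,2^{T-1})$ nodes. If $2^{T-1}>|P|^k$, it visits at least $K$ exits.*

*Proof.* Let $R_t$ be the set of records $p$ for which the strategy visits $(t,p)$. Then $R_1\neq\emptyset$. We show that for every $t<T$, one of the following holds:

- (a) $|R_{t+1}|\ge2|R_t|$;
- (b) for some index $i$, the records in $R_{t+1}$ have at least $K$ different $i$-th entries.

Fix $t<T$. For a record $p$, let $p_{-i}\in P^{k-1}$ be $p$ without its $i$-th entry. For an index $i$ and $u\in P^{k-1}$, let $L(i,u)$ be the set of vertices that the strategy gives, in some play, as the answer for index $i$ after a node $(t,p)$ with $p_{-i}=u$.

After such an answer, player 1 can choose $e=i$ and any $d$. Hence, inserting any element of $\Gamma(L(i,u))$ into $u$ at place $i$ gives a record in $R_{t+1}$. For every $i$, we obtain

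$$\sum_{u\in P^{k-1}}|\Gamma(L(i,u))|\le|R_{t+1}|. \tag{1}$$

If some $L(i,u)$ has more than $K$ elements, then (b) follows from the second claim of Lemma 5. So assume that all these sets have at most $K$ elements.

Let $p\in R_t$, and fix a prefix of a play that follows the strategy and leads to $(t,p)$. For every pair of indices that player 1 may now choose, the strategy answers with two adjacent vertices that match the respective entries of $p$. If for each index $i$, all $k-1$ answers for $i$ were equal, the answers would form a $k$-clique. There is thus an index $i$ for which $p_i$ is matched by two different vertices of $L(i,p_{-i})$.

The record $p$ is determined by $i$, $p_{-i}$ and $p_i$. By the first claim of Lemma 5 and (1),

$$|R_t|\le\sum_{i=1}^k\ \sum_{u\in P^{k-1}}\frac{|\Gamma(L(i,u))|}{2k}\le\frac{|R_{t+1}|}{2},$$

which is (a).

It follows that some $R_t$ has at least $\min(K,2^{T-1})$ elements. For each of them, player 1 can ask for a pair of answers, and choosing it takes $2b$ nodes that belong to this round and record only. This proves the first statement.

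If $2^{T-1}>|P|^k$, then (a) cannot hold for all $t<T$. So (b) holds for some $t$, and player 1 can move to at least $K$ different exits. □

### 4.3 Hardness of approximation

The following *padding* gives our games a prescribed size and makes them winning for player 0. Given an even number $N$ and a game with at most $N/2$ nodes, add a new initial node of player 0. From there, she can either enter the old game or follow a path of new nodes, at whose end she wins. The length of the path is chosen such that there are $N$ nodes in total. A strategy that takes the path visits at least $N/2$ nodes. Any other strategy visits one node more than it does in the old game.

**Theorem 9.** *Assume Hypothesis 1. Let $\tau:\mathbb N\to\mathbb N$ be computable in time polynomial in $N$, with $\tau(N)\le\log N$ and $\tau(N)\to\infty$, and let $0\le\lambda(N)=o(\tau(N))$. No randomised polynomial-time algorithm distinguishes*

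$$\mathrm{opt}(\mathcal G)\le\tau(N)\log N\qquad\text{from}\qquad\mathrm{opt}(\mathcal G)>2^{\lambda(N)}\tau(N)\log N,$$

*even for acyclic games with two actions per player that are won by player 0.*

*Proof.* Suppose that there is such an algorithm. Let $k\ge2$ be arbitrary and take $\eta=1/2$. By Lemma 7, there is a constant $C\ge8k$ such that for all $T\ge1$, the padded version of $\mathcal G_T$ has a winning strategy of size at most $CTb$ if $J$ has a $k$-clique.

Put $N=h^4$ and $T=\lfloor\tau(N)/C\rfloor$. Then $\log N=4b$ and $T\le b/(2k)=\log K$. We may assume that $h$ is large, as graphs of bounded size can be handled directly. In particular, $T\ge1$ and $\mathcal G_T$ has at most $N/2$ nodes. Choose the family of functions at random, and let $\mathcal G$ be $\mathcal G_T$ padded to $N$ nodes.

If $J$ has a $k$-clique, then $\mathrm{opt}(\mathcal G)\le CTb\le\tau(N)\log N$. If it has none and the family is good, Lemma 8 gives

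$$\mathrm{opt}(\mathcal G)\ge\min(N/2,\ b\cdot2^T)=b\cdot2^T\ge2^{\tau(N)/C-3}\log N .$$

For large $h$, this exceeds $2^{\lambda(N)}\tau(N)\log N$.

By Lemma 5, a constant number of runs of the algorithm on $\mathcal G$ thus decides the $k$-clique problem with error at most $1/3$. The total time is $O(h^c)$ for an exponent $c$ that does not depend on $k$. This contradicts Hypothesis 1. □

**Corollary 10.** *Assume Hypothesis 1, and let $g(n)=2^{o(\sqrt n)}$. No randomised polynomial-time algorithm approximates the size of a smallest winning arena-based strategy within $g$, even in acyclic games with two actions per player.*

*Proof.* Put $\tau(N)=\lfloor\log N\rfloor$, $m=\lfloor\tau(N)\log N\rfloor$ and $\lambda(N)=\log g(m)$. Then $\lambda(N)=o(\log N)$. Distinguishing $\mathrm{opt}(\mathcal G)\le m$ from $\mathrm{opt}(\mathcal G)>g(m)$ separates the two cases of Theorem 9. □

If the bound on the optimum grows just faster than $\log^2N$, the gap extends almost to the size of the arena.

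**Theorem 11.** *Assume Hypothesis 1. Let $0<\epsilon<1$ and $\psi(N)\to\infty$. No randomised polynomial-time algorithm distinguishes $\mathrm{opt}(\mathcal G)\le\psi(N)\log^2N$ from $\mathrm{opt}(\mathcal G)\ge N^{1-\epsilon}$, even for acyclic games with two actions per player that are won by player 0.*

*Proof.* We may assume that $\epsilon$ is rational. Let $k\ge2$ be arbitrary, and put $\eta=\epsilon/2$, $a=\lceil8/\epsilon\rceil$ and $T=\lceil k\log|P|\rceil+2=O(b)$. Choose one family of functions at random.

Take a copy of $\mathcal G_T$ for every word $w$ over $P$ of length less than $ak$. The play starts in the copy for the empty word. If $|w|<ak-1$, the exit for a fingerprint $y$ in copy $w$ gets an edge to the initial node of copy $wy$. There are $O(M^{ak})=O(h^a)$ copies and hence $O(bh^{a+3})$ nodes. For large $h$, we can pad this game to $N=h^{a+4}$ nodes. Call the result $\mathcal G$.

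If $J$ has a $k$-clique, player 0 uses the strategy of Lemma 7 in every copy. She visits at most $(kD)^j$ copies with $|w|=j$, which is a constant number in total, and $O(b^2)$ nodes in each of them. For large $h$, we thus have $\mathrm{opt}(\mathcal G)\le\psi(N)\log^2N$.

Now assume that $J$ has no $k$-clique and that the family is good. A strategy that takes the padding path visits at least $N/2\ge N^{1-\epsilon}$ nodes for large $h$. Consider any other winning strategy and a prefix of a play with which it enters some copy. Its behaviour after this prefix, up to the exits, is a winning strategy in $\mathcal G_T$. By Lemma 8, it visits at least $K$ exits of that copy. By induction on $|w|$, the number of exits that it visits in the copies with $|w|=ak-1$ is at least

$$K^{ak}=h^{a(1-\epsilon/2)}\ge h^{(a+4)(1-\epsilon)}=N^{1-\epsilon},$$

where we have used $a\epsilon/2\ge4$.

As $a$ does not depend on $k$, an algorithm that distinguishes the two cases contradicts Hypothesis 1 as before. □

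## 5 Approximation algorithms

Throughout this section, $|A_0|$ and $|A_1|$ are constants.

Our algorithm computes strategies that win from all positions of a set $Y$ at once. This allows branches that start in different positions of $Y$ to share their continuations. There are too many sets to treat them all, even if we only consider those of logarithmic size. However, the open ends of a small fragment of a strategy lie on a small tree in the arena, and there are few such trees. When the tree grows too large, we cut it in two and give up sharing between the two parts.

### 5.1 Local sets

The *successor graph* of a game has vertex set $V_0$ and an edge from $v$ to $w$ if $w\in\mathrm{succ}(v,a)$ for some available action $a$. By a *tree*, we mean a subgraph of it that is a rooted tree with all edges directed away from the root.

**Definition 12** (Local set). *A set $Y\subseteq V_0$ is $m$-local if it is contained in the vertex set of a tree with at most $m$ edges.*

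**Lemma 13.** *For every integer $q\ge1$, every $3q$-local set is the union of two $2q$-local sets.*

*Proof.* Take a tree with at most $3q$ edges that contains the set. We may assume that it has more than $2q$ edges. Let $v$ be a deepest vertex with at least $q$ edges below it. A branch at $v$ consists of the edge to a child and all edges below that child, so it has at most $q$ edges.

Collect branches at $v$ until they have at least $q$ edges together. They form a tree with root $v$ and fewer than $2q$ edges. The remaining edges, of which there are at most $2q$, form a tree with the original root. The two trees cover all vertices. □

For choice functions $f_1,f_2,\alpha$, let $[f_1,f_2,\alpha]$ be the choice function that is defined on the union of their domains and at each position agrees with the first of the three that is defined there.

**Lemma 14.** *Let $f_1$ and $f_2$ be closed and sound. Let $\alpha$ be sound with $\mathrm{succ}(\alpha)\subseteq\mathrm{dom}\,\alpha\cup\mathrm{dom} f_1\cup\mathrm{dom} f_2$. Then $[f_1,f_2,\alpha]$ is closed and sound.*

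*Proof.* Closedness is immediate from the assumptions. Consider an infinite path in the graph of $[f_1,f_2,\alpha]$. If it meets $\mathrm{dom} f_1$, it follows $f_1$ from then on. If it avoids $\mathrm{dom} f_1$ but meets $\mathrm{dom} f_2$, it follows $f_2$ from then on. Otherwise, it follows $\alpha$ throughout. In each case, a suffix of the path satisfies the winning condition, and hence so does the path. □

### 5.2 Trading time for size

**Theorem 15.** *For fixed action sets, there is an algorithm that takes a game $\mathcal G$ of any type from Section 2.1 and an integer $\ell\ge1$, runs in time $2^{O(\ell)}|\mathcal G|^{O(1)}$, and either fails or returns a winning positional strategy. If $\mathcal G$ has a winning positional strategy of size $n$ whose components have at most $\ell$ positions each, the algorithm returns one of size at most $2^{n/\ell}\cdot n$.*

*Proof.* Put $q=2|A_1|\ell$. A *rule* is a tuple $(Y,\alpha,Y_1,Y_2)$ of three subsets of $V_0$ and a sound choice function $\alpha$ such that

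- $Y\cup\mathrm{dom}\,\alpha\cup Y_1\cup Y_2$ is $3q$-local, and
- $Y\cup\mathrm{succ}(\alpha)\subseteq\mathrm{dom}\,\alpha\cup Y_1\cup Y_2$.

**The algorithm.** We maintain a table that assigns choice functions to some of the $3q$-local sets. Initially, its only entry is the empty function for the empty set.

In a *pass*, we go through all rules $(Y,\alpha,Y_1,Y_2)$. If $Y_1$ and $Y_2$ have entries $f_1$ and $f_2$, we form $[f_1,f_2,\alpha]$. We store it for $Y$ if $Y$ has no entry yet or its entry has a larger domain. After $N$ passes, we return the entry for $\{v_0\}$, or fail if there is none.

By Lemma 14, the entry for a set $Y$ is always closed and sound, and its domain contains $Y$. Any output is therefore a winning strategy.

**Running time.** A tree with at most $3q$ edges is determined by its root and a depth-first traversal. The traversal is a word of length at most $6q$, each letter of which is a pair of actions or a step back. We can thus enumerate these trees in time $2^{O(\ell)}|\mathcal G|^{O(1)}$. Within a tree, there are $2^{O(\ell)}$ choices for $Y,\alpha,Y_1,Y_2$.

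To test whether $\alpha$ is sound, we evaluate the winning condition on all subsets of its domain that induce a strongly connected subgraph of its graph with at least one edge. These are exactly the sets of positions that its infinite paths visit infinitely often. Hence all rules can be listed, and all passes performed, within the claimed time.

**Size of the result.** Let $f^*$ be a strategy as in the statement. Order its components such that every edge stays in its component or leads to a later one. Group consecutive components into non-empty blocks $S_1,\dots,S_r$, closing a block as soon as it has at least $\ell$ positions. Every block has fewer than $2\ell$ positions. Moreover, $r-1\le n/\ell$ and $r\le N$. Define

$$z_{r+1}=0,\qquad z_i=|S_i|+2z_{i+1}\quad(1\le i\le r).$$

We prove the following claim by downward induction on $i$:

> After $r+1-i$ passes, every $2q$-local set $Y\subseteq S_i\cup\dots\cup S_r$ has an entry $f$ with $|f|\le z_i$.

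For $i=r+1$, the set $Y$ is empty and the claim holds. Let $i\le r$. Let $C$ be the set of positions that are reachable from $Y\cap S_i$ in the graph of $f^*$ without leaving $S_i$, including $Y\cap S_i$ itself. The restriction $\alpha$ of $f^*$ to $C$ is sound. Put $W=Y\cup\mathrm{succ}(\alpha)$, so that $C\subseteq W$.

We first show that $W$ is $3q$-local. Start with a tree with at most $2q$ edges that contains $Y$. Every position of $W$ can be reached from $Y$ by a path of the successor graph inside $W$. As long as the tree does not contain $W$, some such path has a first position outside the tree, which we attach as a new leaf. The number of edges added in this way is at most

$$|\mathrm{succ}(\alpha)|\le|A_1|\cdot|S_i|\le q .$$

Next, $W\subseteq S_i\cup\dots\cup S_r$ by the order of the components, and $W\cap S_i=C$ by the definition of $C$. So $W\setminus C$ is a $3q$-local subset of $S_{i+1}\cup\dots\cup S_r$. By Lemma 13, it is the union of two $2q$-local sets $Y_1$ and $Y_2$. Then $(Y,\alpha,Y_1,Y_2)$ is a rule.

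By the induction hypothesis, $Y_1$ and $Y_2$ have entries of size at most $z_{i+1}$ after $r-i$ passes, and entries never grow. After the next pass, $Y$ has an entry of size at most $|C|+2z_{i+1}\le z_i$. This proves the claim.

Applying the claim with $i=1$ to $\{v_0\}$, we see that the output has size at most

$$z_1=\sum_{i=1}^r2^{i-1}|S_i|\le2^{r-1}n\le2^{n/\ell}\cdot n .\qquad\square$$

### 5.3 Polynomial-time consequences

As in the scheme of [6], we may fall back on an arbitrary winning strategy if the arena is smaller than the bound that we aim for.

**Corollary 16.** *Fix the action sets and $c>1$. In reachability games, the smallest winning arena-based strategy can be approximated within $n\cdot c^{\sqrt n}$ in polynomial time.*

*More generally, there is a polynomial-time algorithm for parity games with a constant number of colours with the following property. If some winning positional strategy has size $n$ and components with at most $s$ positions, it returns a winning strategy of size at most $n\cdot c^{\max(\sqrt n,s)}$.*

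*Proof.* Choose a rational number $0<\gamma\le\min(1,\log c)$, and run the algorithm of Theorem 15 with $\ell=\lceil\gamma^{-2}\log N\rceil$. Also compute an arbitrary winning positional strategy, and return the smaller result. This takes polynomial time.

Put $\mu=\max(\sqrt n,s)$. If $\mu\le\gamma\ell$, then $s\le\ell$ and $n/\ell\le\gamma\sqrt n$. The first strategy then has size at most $n\cdot2^{\gamma\sqrt n}\le n\cdot c^\mu$. Otherwise, $\gamma\mu>\gamma^2\ell\ge\log N$, and the second strategy has size at most $N\le c^\mu$.

A reachability game is a parity game with one colour, and it has a smallest winning strategy that is positional and has $s=1$. □

**Corollary 17.** *Fix the action sets and $\delta>0$. In a reachability game with optimum $n$, a winning strategy of size at most $2^{\delta n/\log N}\cdot n$ can be found in polynomial time. In particular, polynomial time suffices*

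1. *to find a winning strategy of size $O(N^\epsilon)$ if $n\le C\log^2N$, for any constants $C,\epsilon>0$, and*
2. *to approximate the smallest strategy within a factor of $O(N/\log^2N)$.*

*Proof.* Apply Theorem 15 with $\ell=\lceil\delta^{-1}\log N\rceil$. For the first item, take $\delta=\epsilon/(2C)$. For the second, take $\delta=1$. The factor is at most $\sqrt N$ if $n\le\frac12\log^2N$, and at most $2N/\log^2N$ otherwise. □

Large components do no harm if all of their cycles have to pass through a small set that is known in advance.

**Corollary 18.** *Fix the action sets and $c>1$. In a Büchi game with accepting set $\mathcal F$ and optimum $n$, a winning strategy of size at most $(|\mathcal F|+1)\cdot n\cdot c^{\sqrt n}$ can be found in polynomial time.*

*Proof.* For $v\in V_0$ and $Z\subseteq\mathcal F$, let $\mathcal G_{v,Z}$ be the reachability game obtained by starting in $v$ and deleting all moves of player 1 that lead into $Z$. Given a threshold $\theta$, call $v$ *cheap for $Z$* if the algorithm of Corollary 16 returns a winning strategy of size at most $\theta$ for $\mathcal G_{v,Z}$.

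For every $\theta\in\{1,\dots,N\}$, we start with $Z=\mathcal F$ and repeatedly remove from $Z$ a position that is not cheap for $Z$. Suppose that $v_0$ is cheap for the final set $Z$. Let $U$ be the union of the domains of the strategies found for the positions in $Z\cup\{v_0\}$.

Player 0 wins the Büchi game without leaving $U$: she starts with the strategy for $v_0$, and whenever the play enters some $v\in Z$, she switches to the strategy for $v$. Every play then ends with her win or enters $Z$ infinitely often. By solving the Büchi game in which all actions at positions outside $U$ are deleted, we obtain a winning positional strategy of size at most $|U|\le(|\mathcal F|+1)\theta$. We return the smallest strategy found for any $\theta$.

It remains to show that $\theta=\min(N,\lfloor n\cdot c^{\sqrt n}\rfloor)$ succeeds. Let $f^*$ be a smallest winning positional strategy, with domain $S$. As long as $\mathcal F\cap S\subseteq Z$, it wins $\mathcal G_{v,Z}$ for every $v\in S$, since an infinite play would give an infinite path in its graph that avoids $\mathcal F$ after the first position. So every $v\in S$ is cheap for $Z$. No position of $\mathcal F\cap S$ is therefore ever removed, and $v_0$ is cheap for the final set. □

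## 6 Conclusion

We have determined, under Hypothesis 1, how well smallest winning strategies in reachability games with fixed action sets can be approximated as a function of their size $n$. Every bound $n\cdot c^{\sqrt n}$ with $c>1$ is achievable in polynomial time, and no bound in $2^{o(\sqrt n)}$ is. The algorithm and the reduction reflect the same effect: the loss doubles with every further $\Theta(\log N)$ positions of the optimum. A small strategy can therefore be exploited up to size $O(\log^2N)$, although exhaustive search stops at $O(\log N)$.

The lower bounds hold for all winning conditions. The algorithm relies on a topological order of the components of a good strategy, and the gap is closed here only for reachability games.

Two questions remain for this class. The reductions use randomness only to find a good family of functions, and a deterministic polynomial-time construction of such families would derandomise them. Also, if quality is measured as a factor in terms of $N$ alone, our bounds leave the range between $N^{1-\epsilon}$ and $O(N/\log^2N)$ undecided.
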